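# The Computational Threshold of the Sparsity Oracle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group Dantzig selector is accurate when a certain ratio $C$ is below one. This ratio compares the correlation between relevant and irrelevant groups with the conditioning of the relevant groups. We determine what happens above one. For every constant $C$ and every group size, a new estimator attains the rate of best subset selection in time $p^{O(\log p)}$, where $p$ is the number of variables. Under the exponential time hypothesis, time $p^{\Omega(\log p)}$ is necessary for every $C>1$, even without noise and with a unique sparsest solution. The same construction shows that the classical coherence bound $1/(2s-1)$ for $s$-sparse recovery is, including its leading constant, the limit of polynomial time. At coherence $s^{\alpha-1}$ with $0<\alpha<1/2$, the optimal running time under the same hypothesis is $\exp(s^{2\alpha+o(1)})$.

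## 1 INTRODUCTION

Guarantees for sparse regression usually require the variables to be weakly correlated. Best subset selection needs no such assumption to predict well, but it examines about $d^s$ models to choose $s$ groups out of $d$. The group Lasso (Yuan and Lin, 2006) and the group Dantzig selector (Liu et al., 2010) run in polynomial time and pay with a condition on the design. An especially transparent one is the *sparsity oracle condition* of Liu et al. (2010), which places no restriction on correlations among irrelevant groups. It asks that one ratio be smaller than one, and the resulting error bound diverges as the ratio approaches one. It is natural to ask whether this boundary belongs to the estimator or to the problem.

The question is already interesting without groups. If all pairwise correlations are below $1/(2s-1)$, then $\ell_1$ minimization and greedy pursuit recover every $s$-sparse vector (Donoho and Elad, 2003; Gribonval and Nielsen, 2003; Tropp, 2004). Eldar et al. (2010) give a block version. Cai et al. (2010) show that uniqueness can fail at this boundary, which leaves open whether a solution that is unique can be found. Abo Khamis et al. (2014) study the number of solutions beyond the boundary, and Dragotti and Lu (2014) find them efficiently in special dictionaries. Other efficient methods assume spectral structure (Kelner et al., 2024) or a random support (Chandrasekaran et al., 2025).

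On the negative side, sparse regression is hard for general designs (Natarajan, 1995; Zhang et al., 2014). Çivril (2017) proves hardness of approximation for dictionaries of small coherence. Kelner et al. (2024) give average-case evidence of hardness, and Lin et al. (2026) obtain a conditional barrier in terms of the restricted condition number. To our knowledge, no earlier result locates the correlation at which polynomial time ends, or determines the worst-case running time beyond it.

In this paper we answer both questions. Our contributions are:

1. An estimator, the *branching group selector*, that allows any constant in place of the one in the sparsity oracle condition. It runs in time $p^{O(\log p)}$ however large the groups are.
2. A matching lower bound for every constant above one. The problem is therefore neither polynomial nor NP-hard there, unless the exponential time hypothesis fails.
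3. The optimal exponent of the running time for ordinary sparse recovery at every coherence between $1/s$ and $1/\sqrt s$.

Several tools are borrowed. We use Maurey's sampling argument (Pisier, 1981), and enumerate its outcomes as Lipton et al. (2003) and Barman (2015) do for other problems. For large groups we add the matrix multiplicative weights argument used to learn quantum states (Aaronson et al., 2018). The lower bound is built on symplectic polar graphs (see Brouwer and Van Maldeghem, 2022). It splits a formula into blocks of square-root size, in the spirit of Aaronson et al. (2014).

Section 2 fixes notation, and Section 3 defines the estimator. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats stronger correlations, and Section 7 concludes.

## 2 BACKGROUND

We observe $y=X\beta+\epsilon$, where $X$ is $n\times p$ and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma\ge0$. The columns form $d\ge2$ disjoint groups of size at most $k$. We write $X_j$ and $\beta_j$ for the blocks of group $j$, and use the same subscripts for sets of groups. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and
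$$\|b\|_{2,1}=\sum_j\|b_j\|,\qquad \|b\|_{2,\infty}=\max_j\|b_j\|.$$
We assume $\|X_j\|\le1$. The vector $\beta$ vanishes outside a set $F$ of $s$ groups, which we call relevant. When each block has orthonormal columns, the *coherence* of $X$ is $\max_{i\ne j}\|X_i^\top X_j\|$.

Set $\lambda=\sigma(\sqrt k+\sqrt{2\log(dn)})$. The group Dantzig selector solves
$$\min_b\|b\|_{2,1}\quad\text{s.t.}\quad\|X^\top(y-Xb)\|_{2,\infty}\le\lambda .$$

**Definition 1.** *Let $0<\phi\le1$ and $C>0$. The pair $(X,F)$ satisfies $\mathrm{SO}(\phi,C)$ if*
$$s\|X_F\gamma\|^2\ge\phi\|\gamma\|_{2,1}^2\quad\text{for all }\gamma,\tag{1}$$
$$\|X_i^\top X_j\|\le C\phi/s\quad\text{for all }i\in F,\ j\notin F.\tag{2}$$

In the notation of Liu et al. (2010), the best constants are $\phi=1-\bar\delta_F$ and $C\phi=\bar\theta_{F,s}$. Here we read their Definition 5 with sets of $s$ irrelevant groups, the case their proof uses. Their condition $\bar\delta_F+\bar\theta_{F,s}<1$ is thus $C<1$. Under it, their Theorem 2 bounds the block $\ell_1$ error of the group Dantzig selector by
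$$\frac{4s\lambda}{\phi(1-C)}.\tag{3}$$

The exponential time hypothesis (ETH), in its randomized form, says that for some $c>0$ no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. Calabro et al. (2008) show that ETH implies the same statement for formulas with at most one solution. The sparsification lemma (Impagliazzo et al., 2001) writes a formula, for any $c'>0$, as a disjunction of at most $2^{c'N}$ formulas with $O(N)$ clauses. Replacing frequent variables by copies constrained to be equal preserves the number of solutions. Together these results give the following.

**Fact 1.** *Under ETH there are constants $c_0>0$ and $\Delta\ge3$ for which no randomized algorithm solves the following problem in time $O(2^{c_0N})$. Given a uniquely satisfiable 3-CNF formula on $N$ variables, each occurring in at most $\Delta$ clauses, find its solution.*

Our upper bounds count arithmetic operations and treat an eigendecomposition as a step of polynomial cost. Our lower bounds concern ordinary algorithms. Their inputs are rational up to normalization of the columns.

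## 3 THE BRANCHING GROUP SELECTOR

The estimator takes $s$, $\phi$ and $C\ge1$ as inputs. Put
$$\kappa=\phi/s,\qquad\mu=C\kappa .$$
Join two groups $i,j$ when $\|X_i^\top X_j\|>\mu$, and call the connected components *clusters*. By (2), $F$ is a union of clusters. Write
$$X^\top X=D+S,$$
where $D$ keeps the blocks within clusters, including the diagonal blocks. Every block $S_{ij}$ has norm at most $\mu$.

For a set $T$ of groups, let $b(T)$ be the minimum-norm least squares fit supported on $T$, and put
$$z=X^\top(y-Xb(T)),\qquad Z=\|z\|_{2,\infty}.$$
Note that $z_T=0$. If $T\subset F$, the error $e=\beta-b(T)$ is supported on $F$, and
$$z=De+Se+X^\top\epsilon .\tag{4}$$

The term $De$ vanishes outside $F$, so it identifies relevant groups. When $C>1$, the term $Se$ can hide it. However, $Se$ is close to an average of $O(\log d)$ sampled terms, and the indices of these terms can be enumerated. Their directions within the groups cannot be enumerated, since that would cost time exponential in $k$. We replace them by a second short list of indices.

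Fix
$$t=\lceil(288C^2)^2\log(2d)\rceil,\qquad\tau=\frac1{12800\,C^4},\qquad\ell=\Big\lceil\frac{2\log(tk+2)}\tau\Big\rceil .$$
There are two ways to enlarge $T$.

A **greedy move** adds the cluster of the group $j\notin T$ with the largest $\|z_j\|$. Ties are broken by index.

A **hinted move** is available when $Z>0$. A hint consists of

- a scale $h=2^{1-i}Z$, for an integer $0\le i\le\log_2(16C^2)$;
- groups $i_1,\dots,i_t$;
- a sequence of at most $\ell$ pairs $(j_a,\xi_a)$, each a group and a sign.

Given a hint, form the matrices
$$B_j=\Big[\,z_j,\ -\frac{6C^2h}{\mu\sqrt t}S_{ji_1},\ \dots,\ -\frac{6C^2h}{\mu\sqrt t}S_{ji_t},\ 0\,\Big],\qquad M_j=\frac{B_j^\top B_j}{100\,C^4h^2},\tag{5}$$where the last block of $B_j$ is one zero column. Let
$$H=\sum_a\xi_aM_{j_a},\qquad\rho=\frac{\exp(H)}{\operatorname{tr}\exp(H)}.\tag{6}$$
The move adds the cluster of every group $j$ with $\operatorname{tr}(\rho M_j)>3\tau$.

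**Definition 2.** (The branching group selector) *A candidate is a set of at most $s$ groups reachable from the empty set by moves that strictly enlarge it, at most $14C^2$ of which are hinted. The estimator $\widehat\beta$ is the fit $b(T)$ with the smallest residual $\|y-Xb(T)\|$ among all candidates.*

## 4 UPPER BOUND THEORY

The first theorem shows that a few hints repair all the mistakes of greedy selection. Their number depends neither on the noise level nor on the magnitudes of the coefficients.

**Theorem 1.** (Upper bound) *Suppose $\mathrm{SO}(\phi,C)$ holds with $C\ge1$. All candidates, and hence $\widehat\beta$, can be computed in time*
$$\mathrm{poly}(n,p)\cdot d^{\,O(C^6\log(Cp))}.$$
*With probability at least $1-2/n$, and surely if $\sigma=0$, the following hold.*

*(a) Some candidate $T\subset F$ satisfies $\|b(T)-\beta\|_{2,1}\le65\,Cs\lambda/\phi$.*

*(b) $\|X(\widehat\beta-\beta)\|\le50\,C\lambda\sqrt{s/\phi}$.*

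*(c) If $\|X\gamma\|\ge\nu\|\gamma\|$ for some $\nu>0$ and every $\gamma$ with at most $2s$ nonzero groups, then*
$$\|\widehat\beta-\beta\|\le\frac{50\,C\lambda\sqrt s}{\nu\sqrt\phi},\qquad\|\widehat\beta-\beta\|_{2,1}\le\frac{71\,C\lambda s}{\nu\sqrt\phi}.$$

*Proof.* There are at most $O(1+\log C)\,d^t(2d+1)^\ell$ hints. A path to a candidate has at most $s$ moves. It is determined by its length and by the positions and contents of at most $14C^2$ hints. This gives the running time.

Let $\Pi_A$ project onto the column span of $X_A$. Gaussian concentration and union bounds show that, with probability at least $1-2/n$,
$$\|X^\top\epsilon\|_{2,\infty}\le\lambda,\qquad\max_{|A|\le2s}\|\Pi_A\epsilon\|\le\sqrt{2s}\,\lambda .\tag{7}$$
The rest of the proof is deterministic on this event.

The first lemma provides a budget that hinted moves will consume. For a cluster $K\subset F$, define
$$w(K)=\max_{\gamma\ne0}\frac{\|\gamma\|_{2,1}^2}{\|X_K\gamma\|^2}.$$
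This is finite by (1). Extend $w$ additively to unions of clusters.

**Lemma 1.** *We have $w(F)\le1/\kappa$. If $U\subset F$ is a union of clusters, then every vector $e$ satisfies*
$$\|e_U\|_{2,1}\le w(U)\max_{j\in U}\|(De)_j\| .$$

*Proof.* For each cluster $K\subset F$, scale a maximizer $\gamma_K$ so that $\|\gamma_K\|_{2,1}=w(K)$. Then $\|X_K\gamma_K\|^2=w(K)$. Apply (1) to the sum of these vectors with independent random signs, and average:
$$\kappa\,w(F)^2\le\mathbb E\Big\|\sum_K\pm X_K\gamma_K\Big\|^2=w(F).$$
For the second claim, each cluster $K\subset U$ satisfies
$$\|e_K\|_{2,1}^2\le w(K)\,e_K^\top(De)_K\le w(K)\,\|e_K\|_{2,1}\max_{j\in K}\|(De)_j\| .$$
Cancel one factor and sum over $K$. □

The next two lemmas justify the two lists in a hint. The first is Maurey's argument for blocks.

**Lemma 2.** *Suppose all blocks of $S$ have norm at most $\mu$, and $\|e\|_{2,1}\le E$. For every $t\ge1$ there are vectors $v^1,\dots,v^t$, each zero or a unit vector supported on one group, such that $\tilde e=(E/t)\sum_av^a$ satisfies*
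$$\|S(\tilde e-e)\|_{2,\infty}\le3\mu E\sqrt{\log(2d)/t}.$$

*Proof.* Assume $E>0$. Independently for each $a$, let $v^a$ be $e_j/\|e_j\|$, placed in group $j$, with probability $\|e_j\|/E$. Let it be zero with the remaining probability. Then $\mathbb E\tilde e=e$.

For fixed $j$, a second moment computation gives $\mathbb E\|(S(\tilde e-e))_j\|\le\mu E/\sqrt t$. Changing one sample changes this norm by at most $2\mu E/t$. By the bounded differences inequality, it exceeds
$$\mu E\,\big(1+\sqrt{2\log(2d)}\big)/\sqrt t$$
with probability at most $1/(2d)$. A union bound finishes the proof. □

**Lemma 3.** *Let $0\preceq M_j\preceq I$ be $N\times N$ matrices, let $u$ be a unit vector, and let $\tau>0$. There is a sequence of at most $2\log(N)/\tau$ signed indices for which the matrix $\rho$ in (6) satisfies, for all $j$,*
$$u^\top M_ju\le\tau\ \Longrightarrow\ \operatorname{tr}(\rho M_j)\le3\tau,$$
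$$u^\top M_ju\ge9\tau\ \Longrightarrow\ \operatorname{tr}(\rho M_j)>3\tau.$$

*Proof.* The potential $\log\operatorname{tr}\exp(H)-u^\top Hu$ is nonnegative, and it equals $\log N$ at $H=0$. Starting there, subtract $M_j$ from $H$ whenever the first implication fails, and add $M_j$ whenever the second fails.

We have $\exp(-M_j)\preceq I-M_j/2$ and $\exp(M_j)\preceq I+2M_j$. The Golden–Thompson inequality states that
$$\operatorname{tr}\exp(H\pm M_j)\le\operatorname{tr}\big(\exp(H)\exp(\pm M_j)\big).$$
Hence a subtraction changes the potential by at most $-3\tau/2+\tau$, and an addition changes it by at most $6\tau-9\tau$. Each step lowers it by at least $\tau/2$, so the process stops within $2\log(N)/\tau$ steps. □

Now let $T\subset F$ be a union of clusters, and write
$$U=F\setminus T,\qquad m=\|\beta_U\|_{2,1},\qquad e=\beta-b(T),\qquad E=\|e\|_{2,1}.$$
Since $z_T=0$, we have $X_T^\top X_Te_T=-X_T^\top X_U\beta_U-X_T^\top\epsilon$. Taking the inner product with $e_T$ and using (1) gives
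$$\kappa\|e_T\|_{2,1}\le\mu m+\lambda .$$
Also $e_U=\beta_U$, and $\|Xe\|^2=e^\top z-e^\top X^\top\epsilon$. Therefore
$$m\le E\le2Cm+\lambda/\kappa,\qquad\kappa E^2\le\|Xe\|^2\le mZ+\lambda E .\tag{8}$$

Call $T$ *blocked* if the greedy move would choose an irrelevant group, or if no group remains. By (4), a blocked set satisfies
$$Z\le\mu E+\lambda .\tag{9}$$
The key lemma says that a blocked set is either accurate already or can be enlarged by a fixed share of the budget.

**Lemma 4.** *If $T$ is blocked and $m>32\lambda/\kappa$, then some hinted move produces $T'\subset F$ with*
$$w(T'\setminus T)\ge\frac1{14\,C^2\kappa}.$$

*Proof.* From (8), (9) and $\lambda<\kappa m/32$, we obtain
$$\mu E\le3C^2\kappa m,\qquad\kappa m/2\le Z\le4C^2\kappa m .$$
Together with (4) and (9), these give
$$\|De\|_{2,\infty}\le2(\mu E+\lambda)\le7C^2\kappa m .\tag{10}$$
The bounds on $Z$ show that some permitted scale satisfies $h\le\kappa m\le2h$. For this scale,
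$$\mu E\le6C^2h,\qquad Z\le8C^2h,\qquad\lambda\le h/16 .$$

Take $\tilde e$ from Lemma 2, and let $i_a$ be a group supporting $v^a$. Our choice of $t$ gives $\|S(\tilde e-e)\|_{2,\infty}\le h/16$. By (4),
$$\|z-S\tilde e-De\|_{2,\infty}\le h/8 .\tag{11}$$
With these indices, the matrices in (5) satisfy
$$\|B_j\|^2\le Z^2+36C^4h^2\le100\,C^4h^2,$$
so $0\preceq M_j\preceq I$.

Put $\zeta=\mu E/(6C^2h\sqrt t)$, which is at most $1/\sqrt t$. Define
$$u=\tfrac1{\sqrt2}\big(1,\ \zeta v^1_{i_1},\ \dots,\ \zeta v^t_{i_t},\ u_*\big),$$
choosing the scalar $u_*$ so that $\|u\|=1$. Then $\sqrt2B_ju=(z-S\tilde e)_j$, and hence
$$u^\top M_ju=\frac{\|(z-S\tilde e)_j\|^2}{200\,C^4h^2}.$$
By (11), this is at most $\tau$ for every irrelevant $j$. It is at least $9\tau$ whenever $\|(De)_j\|\ge\kappa m/2$.

The dimension of $u$ is at most $tk+2$, so Lemma 3 supplies the rest of the hint. The resulting set $T'$ lies in $F$ and contains every $j$ with $\|(De)_j\|\ge\kappa m/2$.

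Lemma 1 now gives $\|\beta_{F\setminus T'}\|_{2,1}\le m/2$. Applying Lemma 1 to the remaining part of $U$, and using (10), we get
$$m/2\le\|\beta_{T'\setminus T}\|_{2,1}\le7C^2\kappa m\,w(T'\setminus T).$$
This proves the claim. □

To finish the proof of Theorem 1, follow one particular path from the empty set. Make a greedy move when $T$ is not blocked. When it is blocked, apply Lemma 4 if $m>32\lambda/\kappa$, and stop otherwise. The path stays inside $F$. By Lemmas 1 and 4 it uses at most $14C^2$ hints, so it ends at a candidate $T$.

At this candidate, (8) and (9) yield
$$E\le65\,C\lambda/\kappa,\qquad Z\le66\,C^2\lambda,\qquad\|Xe\|\le47\,C\lambda/\sqrt\kappa .$$
The first inequality is (a).

Let $a=\|X(\widehat\beta-\beta)\|$ and $a_0=\|Xe\|$. The residual of $\widehat\beta$ is no larger than that of $b(T)$, and the two vectors involve at most $2s$ groups. By (7),
$$a^2-a_0^2\le2\epsilon^\top X(\widehat\beta-b(T))\le2\sqrt{2s}\,\lambda\,(a+a_0).$$
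Thus $a\le a_0+2\sqrt{2s}\,\lambda$, which proves (b). Part (c) follows because $\widehat\beta-\beta$ has at most $2s$ nonzero groups. □

Compared with (3), the factor $1/(1-C)$ has been replaced by a multiple of $C$. For fixed $C$ and $\phi$, the squared prediction error is $O(\sigma^2s(k+\log(dn)))$, the usual rate for best subset selection over groups. Some identifiability assumption is necessary in (c), because $\mathrm{SO}(\phi,C)$ no longer determines $\beta$ when $C>1$. The constant $\nu$ does not enter the running time.

## 5 LOWER BOUND THEORY

We now show that the logarithm in the exponent is necessary as soon as $C$ exceeds one. The bound applies to arbitrary estimators, including those with dense output.

**Theorem 2.** (Lower bound) *Assume ETH, and fix $\eta>0$ and a group size $k$. Consider noiseless instances with $n=O(p)$ and orthonormal blocks that have the following properties.*

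*(a) $\mathrm{SO}(1/2,\,1+\eta)$ holds, and the coherence of $X$ is at most $(1+\eta)/(2s)$.*

*(b) The vector $\beta$ is the only solution of $Xb=y$ with at most $s$ nonzero groups. Moreover, $\|Xb-y\|^2\ge1/(8s)$ for every $b$ with at most $s$ nonzero groups and a different group support.*

*There is $c>0$ such that no randomized algorithm running in time $O(p^{c\log p})$ achieves*
$$\|\widehat\beta-\beta\|_{2,1}\le\tfrac14\|\beta\|_{2,1}$$
*with probability at least $2/3$ on all these instances.*

*Proof.* It suffices to treat $k=1$. For larger groups, replace $X$, $\beta$ and $y$ by $X\otimes I_k$, $\beta\otimes e_1$ and $y\otimes e_1$. In this section and the next, $e_i$ denotes a standard basis vector.

Fix a prime $q\ge3$ with $(q+1)/(q-1)<1+\eta$. Take a formula as in Fact 1, with $N$ large. We first encode it in a small symmetric matrix whose rows can be checked separately. The coloring used here is known as a harmonious coloring (Lee and Mitchem, 1987).

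**Lemma 5.** *In time $2^{O(\sqrt N)}$ one can construct an integer $r=\Theta(\sqrt N)$ and sets $R_1,\dots,R_r\subset\mathbb F_q^r$ with the following property. The satisfying assignments correspond bijectively, and efficiently, to the symmetric matrices $B\in\mathbb F_q^{r\times r}$ with $Be_i\in R_i$ for all $i$.*

*Proof.* The incidence graph of variables and clauses has $N'=\Theta(N)$ vertices and maximum degree at most $\Delta$. Put $g=\lceil\sqrt{N'}\rceil$. Color its vertices one at a time, maintaining three properties:

- Each color class has at most $g$ vertices.
- Vertices within distance two have different colors.
- Any two classes are joined by at most one edge.

For a new vertex, the first requirement excludes at most $g$ colors and the second at most $\Delta^2$. Its colored neighbors lie in distinct classes, each already joined to at most $\Delta g$ classes. The third requirement therefore excludes at most $\Delta^2g$ colors. Thus $r=(\Delta^2+1)g+\Delta^2+1$ colors suffice.

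Let $B_{ij}$ hold one bit for the edge between classes $i$ and $j$, and let it be zero if there is no such edge. Row $i$ then contains the bits on all edges meeting class $i$. Let $R_i$ consist of the rows of this form in which each variable of class $i$ has equal bits on its edges, and each clause of class $i$ is satisfied by its bits. Symmetry makes the two ends of every edge agree. This gives the bijection. □

On $\mathbb F_q^r\times\mathbb F_q^r$, write
$$(u,a)\perp(u',a')\quad\text{when}\quad a\cdot u'=a'\cdot u .$$
This is orthogonality for a nondegenerate alternating form. A pairwise orthogonal set spans a subspace contained in its own orthogonal complement, so it has at most $s:=q^r$ elements. If it has exactly $s$ elements, it is an $r$-dimensional subspace, called a *Lagrangian*.

Let $\Omega$ consist of the pairs $(u,a)$ such that $a=0$ if $u=0$, and $a\in R_i$ if $u=e_i$. A Lagrangian contained in $\Omega$ meets $\{u=0\}$ only at the origin, so it is the graph of a matrix $B$. A graph is Lagrangian exactly when $B$ is symmetric. By Lemma 5, $\Omega$ contains exactly one Lagrangian $F$, and $F$ determines the satisfying assignment.

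The columns of the design will be indexed by $\Omega$. Define
$$K_{\omega\omega'}=\begin{cases}1&\text{if }\omega\perp\omega',\\-1/(q-1)&\text{otherwise.}\end{cases}$$

**Lemma 6.** *There are explicit integer vectors $v_\omega$, $\omega\in\Omega$, of dimension $q\binom s2$ whose Gram matrix is $q(q-1)(sI-K)$.*

*Proof.* For $x\in\mathbb F_q$, let $\psi(x)=qe_x-\mathbf 1\in\mathbb R^q$. Then $\langle\psi(x),\psi(x')\rangle$ equals $q(q-1)$ if $x=x'$, and $-q$ otherwise.

Order $\mathbb F_q^r$ arbitrarily, and assign $q$ coordinates to each unordered pair $\{u,u'\}$ of distinct elements. For each $u'\ne u$, the vector $v_{(u,a)}$ has $\pm\psi(a\cdot u')$ in block $\{u,u'\}$. The sign is positive if $u<u'$ and negative otherwise. All its other blocks are zero. Its squared norm is $(s-1)q(q-1)$, as required.

If $u\ne u'$, the vectors $v_{(u,a)}$ and $v_{(u',a')}$ share one block. Their inner product is
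$$-\langle\psi(a\cdot u'),\psi(a'\cdot u)\rangle=-q(q-1)K_{(u,a),(u',a')}.$$

Finally, suppose $u=u'$ and $a\ne a'$. The equation $a\cdot x=a'\cdot x$ holds for exactly a fraction $1/q$ of all $x\in\mathbb F_q^r$. Hence
$$\sum_x\langle\psi(a\cdot x),\psi(a'\cdot x)\rangle=0 .$$
The inner product of the two vectors omits only the term $x=u$. It therefore equals $-\langle\psi(a\cdot u),\psi(a'\cdot u)\rangle$, again the required value. □

Append $\binom q2$ coordinates equal to one to every $v_\omega$, and normalize:
$$x_\omega=\frac{(v_\omega,\mathbf 1)}{\sqrt{q(q-1)(s-1/2)}},\qquad y=\frac{(0,s\mathbf 1)}{\sqrt{q(q-1)(s-1/2)}}.$$
Both $X$ and $y$ are constructed without knowing $F$. For large $N$ we have $s^2/2\le p\le s^2$ and $n=O(p)$. With $J$ the all-ones matrix,
$$X^\top X=\frac{sI-K+J/2}{s-1/2},\qquad\|Xb-y\|^2=\frac{b^\top(sI-K)b+\frac12(\mathbf 1^\top b-s)^2}{s-1/2}.\tag{12}$$
Let $\beta$ be the indicator vector of $F$. Since $K$ restricted to $F$ is $J$, equation (12) gives $X\beta=y$.

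We check (a). The columns have unit norm, and every off-diagonal entry of $X^\top X$ equals
$$-\frac1{2s-1}\qquad\text{or}\qquad\frac{q+1}{q-1}\cdot\frac1{2s-1}.$$
For large $s$, the coherence is therefore at most $(1+\eta)/(2s)$. The matrix $X_F^\top X_F=(sI-J/2)/(s-1/2)$ has smallest eigenvalue greater than $1/2$. By the Cauchy–Schwarz inequality, (1) holds with $\phi=1/2$.

For (b), let $b$ have support $A\ne F$ with $|A|\le s$. Either $|A|<s$, or $A$ contains a nonorthogonal pair. In both cases the squared Frobenius norm of $K_{AA}$ is at most $s^2-1$. Its eigenvalues are thus at most $s-1/(2s)$, and
$$b^\top(sI-K)b\ge\frac{\|b\|^2}{2s}\ge\frac{(\mathbf 1^\top b)^2}{2s^2}.$$
If $\mathbf 1^\top b\ge s/2$, this is at least $1/8$. Otherwise $\frac12(\mathbf 1^\top b-s)^2\ge1/8$. In both cases (12) gives $\|Xb-y\|^2\ge1/(8s)$. Uniqueness on $F$ itself follows from (1).

It remains to decode an estimate. For $\omega\in\Omega$, the sum $\sum_{\omega'\perp\omega}\beta_{\omega'}$ equals $s$ if $\omega\in F$. Otherwise it equals $s/q\le s/3$, because $F$ is its own orthogonal complement. If $\|\widehat\beta-\beta\|_1\le s/4$, it follows that
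$$F=\Big\{\omega\in\Omega:\ \sum_{\omega'\perp\omega}\widehat\beta_{\omega'}>2s/3\Big\}.$$
This recovers the satisfying assignment. Since $\log p=O(\sqrt N)$, an estimator with running time $O(p^{c\log p})$ would solve the formula in time $2^{O(cN)+O(\sqrt N)}$. For small $c$ this contradicts Fact 1. □

Theorem 1 recovers $\beta$ exactly on these instances, so their complexity under ETH is $p^{\Theta(\log p)}$. By (b), exhaustive search also recovers the support at an inverse polynomial noise level. The hardness does not come from correlation among relevant variables. Appending twice as many ones makes the relevant columns orthonormal and gives $\mathrm{SO}(1,q/(q-1))$, with the rest of the reduction unchanged.

The construction also has an unconditional consequence. If the restrictions $R_i$ are dropped, every symmetric matrix gives a representation of the same $y$, and each satisfies (a). There are $q^{r(r+1)/2}=p^{\Omega(\log p)}$ of them. No polynomial-size list can therefore have the property in Theorem 1(a).

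## 6 STRONGER CORRELATIONS

We finally drop condition (1) and assume only a bound on the coherence. Single variables and large groups now behave differently.

Both lower bounds below use a standard encoding of a 3-CNF formula. Introduce two unknowns for each Boolean variable, and one for each satisfying local assignment of each clause. Require each of these $s_0$ blocks to sum to one, and require the marginals of each clause to equal the unknowns of its variables. This gives a system
$$Av=f,\qquad f\ne0,\tag{13}$$
of size linear in the formula. A solution with at most $s_0$ nonzero entries has a single one in each block, so it encodes a satisfying assignment. Conversely, every satisfying assignment gives such a solution. We may assume that (13) has a real solution $v_0$, since otherwise the formula is unsatisfiable.

### 6.1 The optimal exponent for single variables

**Theorem 3.** (Time versus coherence) *Let $k=1$, and let $X$ have unit columns and coherence at most $\mu$. Suppose $y=X\beta$, where $\beta$ has at most $s$ nonzero entries, all with magnitudes in $[1,R]$.*

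*(a) An $s$-sparse solution of $Xb=y$ can be found in time*
$$\mathrm{poly}(n,d)\cdot\exp\big(O((1+\mu^2s^2)\log^2d\,\log(2sR))\big).$$

*(b) Assume ETH, and fix $0<\alpha<1/2$ and $0<\eta<2\alpha$. No randomized algorithm does this in time $O(\exp(s^{2\alpha-\eta}))$ on all instances with $\mu=s^{\alpha-1}$ and $n,d,R\le s^4$.*

*Proof.* For (a), let $S=X^\top X-I$. Suppose $b$ is supported within the support of $\beta$, and $\|\beta-b\|_1\le E$. Apply Lemma 2 to $\beta-b$ with $t=1+\lceil144\mu^2s^2\log(2d)\rceil$. For one of at most $(2d+1)^t$ vectors $\tilde e$, the vector
$$X^\top(y-Xb)-S\tilde e$$
is within $E/(4s)$ of $\beta-b$ in every coordinate.

Add to $b$ those entries of this vector whose magnitudes exceed $E/(4s)$. No false variable enters, and every coordinate error is now at most $E/(2s)$. Thus $E$ can be replaced by $E/2$.

Start from $b=0$ and $E=sR$. After $\lceil\log_2(2sR)\rceil$ rounds, $b$ has exactly the support of $\beta$. Enumerate all sequences of choices, and solve $Xb=y$ on each resulting support of size at most $s$. This proves (a).

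For (b), start from (13) with $N$ unknowns. Under ETH, deciding whether it has an $s_0$-sparse solution takes time $2^{\Omega(N)}$. Choose $\alpha'\in(\alpha-\eta/2,\alpha)$ and put
$$L=\lceil N^{1/(2\alpha')}\rceil,\qquad s=L+s_0 .$$
Then $L/N\to\infty$. Let $\Gamma$ be an $L\times N$ matrix of independent centered Gaussians of variance $L$. Let $P$ project orthogonally onto $\{(v,\Gamma v):Av=0\}$, and set
$$X=I-P,\qquad y=X(v_0,\Gamma v_0).$$
The solutions of $Xb=y$ are exactly the vectors $(v,\Gamma v)$ with $Av=f$.

If the formula is satisfiable, its zero-one solution $v$ gives an $s$-sparse solution. With probability $1-o(1)$, all entries of $\Gamma v$ have magnitudes in $[1/L,L^2]$.

For the converse, fix a set $T$ supporting some solution of (13). The solutions supported in $T$ form an affine space of dimension $a_T=|T|-\operatorname{rank}A_T$ that avoids the origin. Almost surely, any $a_T+1$ rows of $\Gamma$ define an injective map on its linear span, simultaneously for all $T$. Hence, if a solution $v$ has support exactly $T$, the vector $\Gamma v$ has at most $a_T$ zeros. So $(v,\Gamma v)$ has at least
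$$|T|+L-a_T=L+\operatorname{rank}A_T$$
nonzero entries. If this is at most $s$, a basis of the columns of $A_T$ gives an $s_0$-sparse solution of (13).

Next we bound the coherence. Let the columns of $Q$ be an orthonormal basis of $\ker A$. Stack $Q$ and $\Gamma Q$ into a matrix $W$ with rows $w_i^\top$, so that $P=W(W^\top W)^{-1}W^\top$. Put $V_i=W^\top W-w_iw_i^\top$. Standard Gaussian norm and singular value bounds give, with probability $1-o(1)$,
$$\|w_i\|^2\le4LN,\qquad V_i\succeq(L^2/2)I\qquad\text{for all }i .$$
Thus $P_{ii}\le8N/L$. Also $|P_{ij}|\le2/L^2$ when both rows belong to $Q$.

If row $i$ is Gaussian and $j\ne i$, the Sherman–Morrison formula gives $|P_{ij}|\le|w_i^\top V_i^{-1}w_j|$. Conditionally on the other rows, this inner product is a centered Gaussian with standard deviation $\sqrt L\|V_i^{-1}w_j\|$. Under the preceding bounds, that is at most $4\sqrt N/L$.

Since $X^\top X=I-P$, a union bound shows that the normalized columns have coherence
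$$O\big(\sqrt{N\log L}/L\big)\le s^{\alpha-1}$$
with probability $1-o(1)$. After normalizing the columns and rescaling $y$, we can take $R=O(L^3)\le s^4$.

Rounding $\Gamma$ to $L^2$ binary digits preserves these estimates. It also preserves the injectivity property with probability $1-o(1)$, by the Schwartz–Zippel lemma applied to at most $2^{N+L}$ nonzero determinants of degree at most $N$. Finally, $s^{2\alpha-\eta}=o(N)$, so the supposed algorithm contradicts ETH. □

The exponent $\mu^2s^2$ agrees, up to logarithms, with the exponent $s^2/n$ found by Ding et al. (2021) for certifying the restricted isometry property of random matrices. Theorem 3 concerns recovery in every incoherent dictionary, and its lower bound needs no average-case conjecture.

### 6.2 Large groups

Theorem 3(a) needs no assumption on the conditioning of the relevant variables. For large groups, such an assumption cannot be dropped.

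**Proposition 1.** *For every $\eta>0$, it is NP-hard to decide whether $y$ lies in the span of $s$ groups, even when the coherence is at most $(1+\eta)/s$. Here the group size is part of the input.*

*Proof.* Start from (13). Let $W=[v_0,Q]$, where the columns of $Q$ span $\ker A$. For an integer $L$ and a small rational $\delta>0$, create $L$ groups acting by
$$X_i\gamma=\big((e_i-\mathbf 1/L)\otimes\gamma,\ \delta\gamma_1,\ -\delta W\gamma\big).$$
Add a singleton group $(0,0,e_j)$ for each unknown of (13), and let $y=(0,1,0)$.

The first block of equations forces the $L$ large groups to have a common coefficient vector $\gamma$. The second forces $L\delta\gamma_1=1$, so all these groups are used. The singleton coefficients are then $L\delta W\gamma$, which range over exactly the solutions of (13). Hence $s=L+s_0$ groups suffice if and only if the formula is satisfiable.

After each group is orthonormalized, the coherence is $1/(L-1)+O(\delta(1+\|W\|))$ for small $\delta$. Choose $L$ to be a large multiple of $s_0/\eta$, and then choose $\delta$ small enough. Both choices have polynomial size, and they make the coherence at most $(1+\eta)/s$. □

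## 7 CONCLUSIONS

Under ETH, the constant one in the sparsity oracle condition is a threshold for all polynomial-time methods. Below it, the group Dantzig selector succeeds. At any fixed constant above it, the optimal running time is $p^{\Theta(\log p)}$, and the statistical rate of exhaustive search remains attainable. The classical coherence bound marks the same transition.

Two questions remain open. We do not know the best power of $C$ in Theorem 1. Also, the instances of Theorem 2 identify their signal with an inverse polynomial margin. We do not know whether hardness persists when every set of $2s$ groups has a constant lower singular value.
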